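\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hth}{\widehat{\theta}_\alpha}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Optimal Finite-Sample Bounds for Robust Parametric Inference\\ in Arbitrary Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh (2020) proved that the minimum density power divergence estimator (MDPDE) is $\sqrt T$-consistent and asymptotically normal in a smooth model for one fixed stationary ergodic chain. We prove that the $\sqrt T$ rate holds in finite samples and uniformly over all finite chains, with no assumption of ergodicity, mixing, smoothness or identifiability. For a chain with $K$ states and $c$ possible transitions, and a model of pseudo-dimension $V$, the squared error weighted by the visit counts is at most a constant times $\min(c,V\log K)+x$ with probability at least $1-e^{-x}$. The length $T$ of the sequence does not appear, even through an iterated logarithm. The result includes maximum likelihood. For a positive tuning parameter it extends to misspecified models and corrupted data. The bound is minimax optimal for $V\le K^{1-\varepsilon}$, and the MDPDE needs the factor $\log K$ even in regular affine models. The main tool is a method-of-types inequality for Markov chains whose prefactor is free of $T$. For a fixed irreducible chain we also obtain asymptotic normality of the global minimizer, with convergence of all moments.
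\end{abstract}

\section{Introduction}

Parametric Markov chains are used for diffusions, epidemics and credit ratings. In these applications the chain may mix very slowly or have an absorbing state, and the state-space may be large. It is therefore useful to know how accurate an estimator is without knowing how the chain behaves in the long run.

Let $X_0,\ldots,X_T$ be observations from a time-homogeneous Markov chain on $S=\{1,\ldots,K\}$, $K\ge2$, with transition matrix $\Pi=(\pi_{ij})$ and an arbitrary initial distribution. Put
$$
\nu_{ij}=\sum_{t=0}^{T-1}I(X_t=i,X_{t+1}=j),\qquad N_i=\sum_j\nu_{ij},\qquad \widehat\pi_{ij}=\nu_{ij}/N_i ,
$$
and $\hPi=(\widehat\pi_{ij})$. Rows with $N_i=0$ are omitted from all sums weighted by $N_i$. A model is a family $\mathcal F=\{P(\theta):\theta\in\Theta\subseteq\mathbb R^d\}$ of transition matrices.

The classical theory of the maximum likelihood estimator (MLE) is due to Billingsley (1961). Ghosh (2020) proposed a robust alternative, the MDPDE, based on the density power divergence (DPD) of Basu et al.\ (1998). His main theorem concerns a stationary ergodic chain and assumes the following.
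\begin{itemize}
\item[(A1)] The set of positive entries of $P(\theta)$ is the same for all $\theta$ and gives an irreducible chain.
\item[(A2)] $P(\theta)$ is twice continuously differentiable.
\item[(A3)] The Jacobian $J(\theta)$ of the positive entries has rank $d$.
\end{itemize}
It states that the estimating equation has a $\sqrt T$-consistent and asymptotically normal root. The theorem does not say how large $T$ must be, and it is not uniform in the chain. It also excludes absorbing chains, such as the epidemic and credit-rating models of the same paper.

Error bounds that need no mixing exist for other estimators, but those known to us grow with $T$. The closest work is Sart (2014). He uses the Hellinger version of our loss, on general state-spaces, and obtains oracle inequalities for test-based estimators with a complexity term equal to the dimension times $\log T$. For least squares with adaptive covariates, Abbasi-Yadkori et al.\ (2011) obtain $d\log T$. For $\hPi$ itself, the method of types (Csisz\'ar, 1998) costs $\log T$ per transition, and martingale methods reduce the dependence on $T$ to $\log\log T$ (Garivier, 2013; Kaufmann and Koolen, 2021). For recent work on estimation without mixing, see also arXiv:2612.27428 and the row-wise bound in arXiv:2612.32583, Theorem 7, which contains $\log T$. For independent multinomial data the dependence on $T$ can be removed (Mardia et al., 2020; Agrawal, 2020).

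In this paper we remove it for every finite Markov chain and every model. By the law of the iterated logarithm, this cannot be done by an argument that is valid at all stopping times. We use instead the fact that, at a fixed time $T$, the orders of magnitude of $N_1,\ldots,N_K$ have few likely values. This follows from conservation of flow along the path and from a hitting-time inequality of Norris, Peres and Zhai (2017).

Section 2 states the upper bounds, the matching lower bounds and the resulting form of the normal limit. Sections 3 and 4 give examples, confidence regions and tests. All proofs are in the Appendix. Throughout, $C$ is an absolute constant whose value may change from line to line, and a subscript shows the only quantity on which a constant depends.

\section{Robust Estimation for an Arbitrary Finite Markov Chain}

\subsection{The Estimator and Its Loss}

Fix $\alpha\ge0$ and put $\beta=(1+\alpha)/2$. For $a,p\in[0,1]$ let
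$$
\delta(a,p)=\int_a^p(s-a)s^{\alpha-1}\,ds\in[0,\infty].
$$
For $K\times K$ matrices $A,P$ with entries in $[0,1]$, define
$$
D(A,P)=\sum_iN_i\sum_j\delta(a_{ij},p_{ij}),\qquad
\ell(A,P)=\sum_iN_i\sum_j\big(a_{ij}^\beta-p_{ij}^\beta\big)^2 .
$$
For transition matrices, the inner sum in $D$ is the DPD between the $i$-th rows divided by $1+\alpha$. An MDPDE $\hth$ is any global minimizer of $D(\hPi,P(\theta))$. At $\alpha=0$ it is an MLE, conditional on $X_0$. For $\alpha>0$ it equivalently minimizes
\begin{equation}\label{obj}
\sum_{t=0}^{T-1}\Big\{\frac1{1+\alpha}\sum_jp_{X_tj}(\theta)^{1+\alpha}-\frac1\alpha\,p_{X_tX_{t+1}}(\theta)^\alpha\Big\}.
\end{equation}

Our loss is $\ell$. It is a weighted squared Hellinger distance at $\alpha=0$ and a weighted squared Euclidean distance at $\alpha=1$, and $\sqrt\ell$ always satisfies the triangle inequality. Since $\sum_iN_i=T$, a bound on $\ell$ that is free of $T$ expresses the $\sqrt T$ rate.

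The size of the model is measured by its pseudo-dimension, which is the Vapnik--Chervonenkis dimension of the sets $\{(i,j,s)\in S^2\times\mathbb R:p_{ij}(\theta)>s\}$, $\theta\in\Theta$. Let $V\ge1$ be an upper bound for it. One may take $V=d$ if each $p_{ij}$ is a monotone function of an affine form in $\theta$. One may take $V=Cd\log(2r)$ if each $p_{ij}$ is a polynomial of degree at most $r$ (Anthony and Bartlett, 1999, Chapters 8 and 11). Let $c$ be the number of positive entries of $\Pi$, so that $K\le c\le K^2$, and put
$$
\Delta=\min\{c,\ V\log K\}.
$$

\subsection{Finite-Sample Properties}

The first three theorems hold for every $T\ge1$ and every initial distribution. The chain may be reducible or periodic, and none of (A1)--(A3) is assumed. We begin with a correctly specified model.

\begin{theorem}\label{T1}
Let $\Pi\in\mathcal F$, $\alpha\ge0$ and $x\ge0$. With probability at least $1-e^{-x}$, every MDPDE satisfies
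$$
\ell\big(\Pi,P(\hth)\big)\le C_\alpha(\Delta+x).
$$
One absolute constant serves as $C_\alpha$ for all $\alpha\in[0,1]$.
\end{theorem}

For $\alpha>0$ the bound is stable under misspecification and under corruption of the data. In the next theorem, $\ell$ is formed with the counts of the uncorrupted chain.

\begin{theorem}\label{T2}
Let $\Pi$ be any transition matrix, $\alpha>0$ and $x\ge0$. With probability at least $1-e^{-x}$ the following holds for all $m\ge0$. Every MDPDE computed from a sequence in $S$ that differs from $X_0,\ldots,X_T$ in at most $m$ positions satisfies
$$
\ell\big(\Pi,P(\hth)\big)\le C'_\alpha\Big\{\inf_{\theta\in\Theta}\ell\big(\Pi,P(\theta)\big)+m+\Delta+x\Big\}.
$$
For $\alpha\le1$ one may take $C'_\alpha=C/\alpha$.
\end{theorem}

\begin{remark}[The case $\alpha=0$]\rm
Theorem \ref{T2} fails for the MLE. Let $\Pi$ have rows $(0,1)$ and $(\frac12,\frac12)$, and let $\mathcal F$ consist of $\Pi$ and the matrix with all entries $\frac12$. One altered observation can create a transition $1\to1$. The MLE is then the second matrix, whose loss is of order $T$.
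\end{remark}

Both theorems rest on a bound for the log-likelihood ratio
$$
\Lambda=\sum_{i,j}\nu_{ij}\log(\widehat\pi_{ij}/\pi_{ij}).
$$
The method of types gives $\Pr(\Lambda\ge u)\le(T+1)^ce^{-u}$. We remove $T$ from this inequality and keep the exponent.

\begin{theorem}\label{T3}
For every transition matrix $\Pi$ and every $u\ge c$,
$$
\Pr(\Lambda\ge u)\le(Cu/c)^{3c}e^{-u}.
$$
In particular, $\Pr\{\Lambda\ge C(c+x)\}\le e^{-x}$ for all $x\ge0$.
\end{theorem}

The exponent cannot be improved, since $2\Lambda$ has a $\chi^2_{c-K}$ limit for an irreducible chain.

\subsection{Optimality}

For a fixed regular model, the normal limit suggests a loss of order $d$. The additional logarithm is nevertheless necessary.

\begin{theorem}\label{T4}
For each $\alpha\ge0$ there is $b_\alpha>0$ with the following property. Let $d\ge2$ be even, let $K\ge Cd$, and let $T$ be sufficiently large.
\begin{itemize}
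\item[(i)] There is an identifiable affine model on $K$ states, with $\Theta=[-\frac18,\frac18]^d$ and $c\le2K$, which satisfies (A1)--(A3) and has ergodic chains, such that for the stationary chain with $\Pi=P(0)$, every MDPDE satisfies
$$
\Pr\big\{\ell(\Pi,P(\hth))\ge b_\alpha\,d\log(K/d)\big\}\ge1/4 .
$$
\item[(ii)] There is a model on $K$ states, with pseudo-dimension at most $d$ and $c\le2K$, such that every estimator $\widetilde P$ satisfies
$$
\max_{\Pi\in\mathcal F}\Pr\big\{\ell(\Pi,\widetilde P)\ge b_\alpha\,d\log(K/d)\big\}\ge1/4 .
$$
\end{itemize}
The models may depend on $T$.
\end{theorem}

Thus the order $\Delta$ in Theorem \ref{T1} is minimax optimal over models of pseudo-dimension $V$ when $2\le V\le K^{1-\varepsilon}$. It is also optimal when $V$ and $c$ are both of order $K$. Part (i) is a finite-state version of a phenomenon found in adaptive regression by Lai and Wei (1982) and Lattimore (2023). Part (ii) is the usual Fano argument for sparse vectors.

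\subsection{Asymptotic Properties}

We now return to one fixed chain. Let $\pi_{io}$ be its stationary probabilities. Over the positive entries of $\Pi$, define the vector $\eta=(\sqrt T(\widehat\pi_{ij}-\pi_{ij}))$ and the matrix $B=\mathrm{Diag}\{\pi_{ij}^{1-\alpha}/\pi_{io}\}$. For an irreducible chain, $\eta$ converges in distribution to $\mathcal N(0,\Gamma)$, where $\Gamma_{ij,kl}=I(i=k)\{I(j=l)\pi_{ij}-\pi_{ij}\pi_{il}\}/\pi_{io}$ (Billingsley, 1961).

\begin{corollary}\label{C1}
Let $\Theta$ be compact, let $P(\cdot)$ be continuous and injective, and assume (A1). Let $\Pi=P(\theta_0)$, where $\theta_0$ is an interior point at which $P(\cdot)$ is differentiable with Jacobian $J$ of rank $d$. Fix $\alpha\ge0$ and put $\Psi=J^tB^{-1}J$. Then, for any initial distribution and any choice of the MDPDE,
\begin{itemize}
\item[(i)] $\sqrt T(\hth-\theta_0)=\Psi^{-1}J^tB^{-1}\eta+o_P(1)$;
\item[(ii)] $\sup_TE\exp(aT\|\hth-\theta_0\|^2)<\infty$ for some $a>0$;
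\item[(iii)] $\sqrt T(\hth-\theta_0)$ converges to $\mathcal N_d(0,\Psi^{-1}J^tB^{-1}\Gamma B^{-1}J\Psi^{-1})$, together with all its moments.
\end{itemize}
\end{corollary}

This gives the expansion and the limit of Ghosh (2020, Theorem 2.1) for the global minimizer, and adds sub-Gaussian tails and convergence of moments. That differentiability at one point suffices for the multinomial MLE is due to Birch (1964).

\begin{remark}[Misspecified models]\rm
The covariance formula in Theorem 2.2 of Ghosh (2020) omits the fluctuation of the weights $N_i/T$, and is not valid in general. Let both rows of $P(\theta)$ be $(1-\theta,\theta)$, and let the true chain change state with probability $a\in(0,1)$ at each step. For every $\alpha$, the MDPDE is the frequency of state 2, whose asymptotic variance is $(1-a)/(4a)$. The formula gives $a(1-a)$. Our Theorem \ref{T2} is not affected, because both of its sides use the realized weights.
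\end{remark}

\section{Examples and Illustrations}

\subsection{Example 1: A Random Walk with State-Dependent Parameters}

In Example 2 of Ghosh (2020), the walk is reflected at $1$ and $K$. From an interior state $i$ it moves down, stays or moves up with probabilities $(1-\theta_i)^2$, $2\theta_i(1-\theta_i)$ and $\theta_i^2$. Here $c\le3K$ and $\theta_i=p_{i,i+1}+p_{ii}/2$. For $\alpha\le1$ we have $|p^\beta-q^\beta|\ge|p-q|/2$ on $[0,1]$. So Theorem \ref{T1} gives
$$
\sum_{i=2}^{K-1}N_i(\widehat\theta_{i,\alpha}-\theta_i)^2\le C(K+x)
$$
with probability at least $1-e^{-x}$, for every $T$ and every $\theta\in[0,1]^{K-2}$. This is the order of the number of parameters, although the mixing time is unbounded over the family.

\subsection{Example 2: A Random Walk Driven by Covariates}

Let the reflected walk move up from an interior state $i$ with probability $1/(1+e^{-a_i^t\theta})$ and down otherwise, where the $a_i\in\mathbb R^d$ are known. Then $V=d$. The loss is at most $C_\alpha(d\log K+x)$ with probability at least $1-e^{-x}$, with no condition on the size or rank of the covariates. The mixing time here can be exponential in $K$.

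\subsection{Example 3: An Absorbing Epidemic Model}

In the Greenwood model each row is a binomial distribution with a common scalar parameter, and state $0$ is absorbing. Each set $\{\theta:p_{ij}(\theta)>s\}$ is an interval, and $v$ intervals produce at most $2v+1$ membership patterns. Hence Theorems \ref{T1} and \ref{T2} apply with $V=2$.

\section{Application to Confidence Regions and Hypothesis Testing}

Suppose that $\Pi\in\mathcal F$. Let $\bar\Delta$ be $\Delta$ with $c$ replaced by the number of entries that are positive for some $\theta$. For $\zeta\in(0,1)$ put $r=C_\alpha\{\bar\Delta+\log(1/\zeta)\}$. The weights in $\ell$ are observed, so
$$
\mathcal R=\big\{\theta:\ell(P(\theta),P(\hth))\le r\big\}
$$
is computable from the data. By Theorem \ref{T1}, its coverage is at least $1-\zeta$ for every $T$ and every true parameter.

For any $\Theta_0\subset\Theta$, the test that rejects $H_0:\theta\in\Theta_0$ when $\mathcal R\cap\Theta_0=\emptyset$ has level at most $\zeta$. Outside an event of probability $\zeta$, it rejects whenever $\inf_{\theta\in\Theta_0}\ell(\Pi,P(\theta))>4r$. Theorem \ref{T4}(i) shows that no radius depending only on $d$, $\alpha$ and $\zeta<1/4$ is valid for all regular models of even dimension $d$.

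\section{Concluding Remarks}

The MDPDE attains the $\sqrt T$ rate uniformly over all finite Markov chains. In affine models, the price of assuming nothing about mixing is at most a factor $\log K$, and this price is sometimes paid. We have not optimized the constants, which would be necessary for numerical use of Section 4. A logarithmic gap also remains when $V$ is close to $c$ but of smaller order. We do not know whether $\Delta$ can be replaced by $V\log(ec/V)$ for all $V\le c$.

\appendix
\section{Technical Derivations and Proofs}

We use the following published results.
\begin{itemize}
\item[(R1)] (Norris, Peres and Zhai, 2017.) In any Markov chain with $K$ states, the time $\sigma_i$ of the first visit to a state $i$ satisfies $\Pr(\sigma_i=t)\le K/t$ for all $t\ge1$.
\item[(R2)] (Agrawal, 2020.) If $\widehat p_n$ is the empirical distribution of $n$ independent draws from a distribution $p$ on $k$ points, then $E\exp\{\lambda n\,\mathrm{KL}(\widehat p_n\|p)\}\le(1-\lambda)^{-(k-1)}$ for $0\le\lambda<1$.
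\item[(R3)] (Sauer, 1972.) A class of sets of Vapnik--Chervonenkis dimension at most $V$ has at most $(n+1)^V$ traces on a set of $n$ points.
\end{itemize}
A pair $e=(i,j)$ with $\pi_{ij}>0$ is called an edge, and $i$ is its tail. Almost surely the path uses only edges. With $\mu_e=N_i\pi_e$, we can write $\Lambda$ as a sum of non-negative terms:
\begin{equation}\label{Lam}
\Lambda=\sum_e\big\{\nu_e\log(\nu_e/\mu_e)-\nu_e+\mu_e\big\}.
\end{equation}
A state is visited if $N_i>0$. Its label is $w_i=\lfloor\log_2N_i\rfloor$, and unvisited states have label $-\infty$.

\subsection{Two Lemmas on the Visit Counts}

\begin{lemma}\label{L1}
For each $x\ge0$ there are non-random sets $W_1,\ldots,W_K$, each of at most $C(\log K+x)$ integers, such that with probability at least $1-e^{-x}$ every visited state $i$ has $w_i\in W_i$.
\end{lemma}

\pf
Fix $i$. For the chain started at $i$, let $n(s)$ be the number of visits to $i$ at times $0,\ldots,s-1$, and put $G_i(s)=En(s)$. By the strong Markov property, any $s$ consecutive times contain at most $G_i(s)$ visits on average, whatever the initial state. Hence
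$$
EN_i\le G_i(T),\qquad G_i(T)\le(2T/s)\,G_i(s)\quad(1\le s\le T).
$$
Let $\tau_1,\tau_2,\ldots$ be independent copies of the return time to $i$, which may be infinite. We can represent $n(s)$ as the first $n$ with $\tau_1+\cdots+\tau_n\ge s$. Since $\sum_{k\le n(s)}\min(\tau_k,s)\le2s$, Wald's identity gives $G_i(s)E\min(\tau_1,s)\le2s$. By Markov's inequality, for $a>0$,
$$
\Pr\{n(s)\le a\}\le\Pr\Big\{\sum_{k\le a}\min(\tau_k,s)\ge s\Big\}\le\frac{2a}{G_i(s)}.
$$
Let $0<\gamma\le1/2$. By (R1), $\Pr\{(1-\gamma)T<\sigma_i<T\}\le2K\gamma$. If $\sigma_i\le(1-\gamma)T$, we apply the last display at time $\sigma_i$ with $s=T-\sigma_i\ge\gamma T$. Therefore
$$
\Pr(0<N_i\le a)\le2K\gamma+\frac{4a}{\gamma G_i(T)}.
$$
Put $\zeta=e^{-x}$ and $\gamma=\zeta/(6K^2)$. A union bound, with Markov's inequality for the upper limit, shows that with probability at least $1-\zeta$ every visited $i$ satisfies
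$$
\frac{\zeta\gamma}{12K}\,G_i(T)\le N_i\le\frac{3K}{\zeta}\,G_i(T).
$$
The ratio of the two limits is $216K^4e^{3x}$, which proves the lemma.
\eop

Treating the labels separately would leave $\prod_i(|W_i|+1)$ possibilities, which is too many. The next lemma is deterministic. It shows that all but two labels are nearly determined by conservation of flow. The proof contracts the transition graph, as is done in algorithms for spanning trees and cuts.

\begin{lemma}\label{L2}
Let $v\ge c$, and let $W_1,\ldots,W_K$ be sets of at most $W$ integers. Consider the paths of length $T$ along edges for which $\Lambda\le v$ and $w_i\in W_i$ at all visited states. These paths produce at most $W^2(Cv/c)^c$ different label vectors.
\end{lemma}

\pf
We describe a record from which the labels can be recovered, and count the records.

First record $X_0$, $X_T$ and the set of edges used. There are at most $K^22^c\le8^c$ choices, and they determine the visited states. For each used edge $e$ with tail $i$, record the integer
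\begin{equation}\label{ae}
a_e=\lfloor\log_2\nu_e\rfloor-w_i-\lfloor\log_2\pi_e\rfloor .
\end{equation}
With $y=\log(\nu_e/\mu_e)$, the term of $e$ in (\ref{Lam}) is $\nu_e(y-1+e^{-y})\ge|y|-1$. Also $|a_e|\le2+|y|/\log2$. Hence $\sum_e|a_e|\le2c+(v+c)/\log2\le5v$. The number of choices for $(a_e)$ is therefore at most
$$
2^c\binom{\lfloor5v\rfloor+c}{c}\le(Cv/c)^c.
$$

Next we maintain a partition of the visited states into clusters, such that the record determines all differences of labels within each cluster. Start with singletons. Suppose that there are $k\ge3$ clusters. At least $k-2$ of them contain neither $X_0$ nor $X_T$. An edge crosses the boundary of at most two clusters, so one of these clusters has at most $h_k=2c/(k-2)$ boundary edges. Select such a cluster $A$ by a fixed rule.

The path enters and leaves $A$ the same positive number of times. Let $e$ be a most used edge leaving $A$, and let $e'$ be a most used edge entering $A$. Then $1/h_k\le\nu_e/\nu_{e'}\le h_k$. Record $e$, $e'$ and $\lfloor\log_2\nu_e\rfloor-\lfloor\log_2\nu_{e'}\rfloor$. Since $h_k\ge2$, this integer has modulus at most $1+\log_2h_k\le h_k$, so there are at most $3h_k^3$ choices. By (\ref{ae}), the record now determines the difference between the labels of the tails of $e$ and $e'$. The first tail is in $A$ and the second is in another cluster. Merge these two clusters.

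Over all the merges, the number of choices is at most
$$
\prod_{k=3}^K3h_k^3\le3^K\Big\{\frac{(2c)^{K-2}}{(K-2)!}\Big\}^3\le3^ce^{6c}.
$$
At most two clusters remain. Record the label of the smallest state in each, which gives at most $W^2$ choices. All labels are now determined.
\eop

\subsection{Proof of Theorem \ref{T3}}

By enlarging $C$ we may assume that $s=u/c\ge4$. We first show that, for every fixed vector $w^0$,
\begin{equation}\label{fixed}
\Pr(w=w^0,\ \Lambda\ge u)\le(8e^2u/c)^ce^{-u}.
\end{equation}
As in Billingsley (1961), construct the chain from $K$ independent sequences. The $i$-th consists of independent draws from the $i$-th row $\Pi_i$, and its $n$-th term is the state that follows the $n$-th visit to $i$. Let $\kappa_{i,n}$ be the Kullback--Leibler divergence of the empirical distribution of its first $n$ terms from $\Pi_i$. Then $\Lambda=\sum_iN_i\kappa_{i,N_i}$.

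Put $\lambda=1-1/s$, and let $c_i$ be the number of edges with tail $i$. Empirical distributions form a reverse martingale. By convexity, $(\exp(\lambda m\kappa_{i,n}/2))_{n\ge m}$ is a reverse submartingale for each fixed $m\ge1$. Doob's $L^2$ inequality and (R2) give
$$
E\sup_{n\ge m}\exp(\lambda m\kappa_{i,n})\le4s^{c_i-1}.
$$
For each $i$ with $w^0_i$ finite, split $[2^{w_i^0},2^{w_i^0+1})$ into $\lceil s\rceil$ equal intervals and choose one that contains an integer. Let $m_i$ be its least integer. If each $N_i$ is in the chosen interval, then $m_i\le N_i\le(1+1/s)m_i$. If also $w=w^0$ and $\Lambda\ge u$, then
$$
\sum_i\lambda m_i\sup_{n\ge m_i}\kappa_{i,n}\ge u\,\frac{1-1/s}{1+1/s}\ge u-2c .
$$
By independence, this has probability at most $4^Ks^{c-K}e^{2c-u}$. There are at most $(2s)^K$ choices of intervals, and (\ref{fixed}) follows.

Now apply Lemma \ref{L1} with $x=u$, so that $|W_i|\le Cu$. Split the event $\Lambda\ge u$ into the events $u+k\le\Lambda<u+k+1$, $k\ge0$. Lemma \ref{L2} and (\ref{fixed}) give
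$$
\Pr(\Lambda\ge u)\le e^{-u}+(Cu)^2\sum_{k\ge0}\Big\{\frac{C(u+k)}c\Big\}^{2c}e^{-u-k}.
$$
Since $u\ge4c$ and $c\ge2$, we have $(1+k/u)^{2c}\le e^{k/2}$ and $u^2\le(4u/c)^c$. This proves the first assertion. The second follows because $(Cu/c)^{3c}\le e^{u/2}$ once $u/c$ exceeds an absolute constant.
\eop

\subsection{A Uniform Deviation Inequality}

For an edge $e$ and a matrix $Q=(q_{ij})$, define
$$
f_e(q)=\int_{\pi_e}^qs^{\alpha-1}\,ds,\qquad Z(Q)=\sum_e(\nu_e-\mu_e)f_e(q_e).
$$
Whenever these are finite, the definition of $\delta$ gives
\begin{equation}\label{basic}
D(\hPi,Q)-D(\hPi,\Pi)=D(\Pi,Q)-Z(Q).
\end{equation}
Put $I_{ij}=[\pi_{ij}/2,1]$ if $\alpha\le1$, and $I_{ij}=[0,1]$ if $\alpha>1$. The next lemma uses the standard devices of bracketing and peeling (van de Geer, 2000). Lemma \ref{L1} is what makes the number of brackets independent of $T$.

\begin{lemma}\label{L3}
Let $\mathcal Q$ be a non-random family of matrices, not necessarily stochastic, with $q_{ij}\in I_{ij}$ and pseudo-dimension at most $V$. Let $0<\varepsilon\le1$ and $x\ge0$. With probability at least $1-e^{-x}$,
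$$
|Z(Q)|\le\varepsilon\,\ell(\Pi,Q)+C_\varepsilon(\Delta+x)\qquad\mbox{for all }Q\in\mathcal Q.
$$
\end{lemma}

\pf
\textit{Step 1: inequalities for one edge.} We drop the index $e$. For $q,q'\in I$ and $|\lambda|\le1$, we claim that
\begin{align}
\pi\{f(q)-f(q')\}^2&\le2\beta^{-2}(q^\beta-q'^\beta)^2\le8(q^\beta-q'^\beta)^2,\label{lip}\\
\pi\{e^{\lambda f(q)}-1-\lambda f(q)\}&\le4\lambda^2(q^\beta-\pi^\beta)^2.\label{cum}
\end{align}
The first follows by integrating $\sqrt\pi\,s^{\alpha-1}\le\sqrt2\,s^{\beta-1}$, which holds on $I$.

For the second, let $\phi(y)=e^{|y|}-1-|y|$. Then $e^{y}-1-y\le\phi(y)$ and $\phi(\lambda y)\le\lambda^2\phi(y)$. If $\alpha>1$, then $|f|\le1$ and $\phi(f)\le f^2$, so (\ref{lip}) gives (\ref{cum}). If $\alpha\le1$, put $M=\max(q,\pi)$ and $y=\log(q/\pi)\ge-\log2$. Then $|f(q)|\le M^\alpha|y|$, and comparing power series gives $\phi(y)\le2(e^{|y|/2}-1)^2$. Hence
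$$
\pi\phi(f(q))\le M^{2\alpha}\pi\phi(y)\le4M^{2\alpha}(\sqrt q-\sqrt\pi)^2.
$$
Since $|q^\beta-\pi^\beta|\ge M^{\alpha/2}|\sqrt q-\sqrt\pi|$, this proves (\ref{cum}).

\textit{Step 2: the case $\Delta=c$.} For every real $y$,
$$
(\nu-\mu)y\le\{\nu\log(\nu/\mu)-\nu+\mu\}+\mu(e^y-1-y).
$$
Take $y=\pm\lambda f_e(q_e)$ with $\lambda=\varepsilon/4$, and sum over the edges. By (\ref{Lam}) and (\ref{cum}), $\lambda|Z(Q)|\le\Lambda+4\lambda^2\ell(\Pi,Q)$. Theorem \ref{T3} completes this case.

\textit{Step 3: brackets.} From now on $\Delta=V\log K\le c$, so $V\le2K^2$. Put $u=\Delta+x\ge\log2$. By Lemma \ref{L1} and Theorem \ref{T3}, with probability at least $1-\frac23e^{-x}$,
\begin{equation}\label{good}
\Lambda\le CK^2u\qquad\mbox{and}\qquad w_i\in W_i\mbox{ for all visited }i,
\end{equation}
where $|W_i|\le C(\log K+x)$.

For $k\ge0$ put $R_k=2^k\sqrt u$. The $k$-th grid for the entry $(i,j)$ consists of the endpoints of $I_{ij}$ and the points $s\in I_{ij}$ with
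$$
s^\beta=\pi_{ij}^\beta+rR_kK^{-2}2^{-w/2},\qquad w\in W_i,\quad r\in\mathbb Z,\quad|r|\le K^2+1.
$$
These grids are non-random. For each $k$ they contain in total at most $n=\lceil CK^4(\log K+x)\rceil$ points.

Let $q^+_{ij}$ be the least grid point that is at least $q_{ij}$. Let $q^-_{ij}$ be the preceding grid point, or $q^+_{ij}$ if there is none. By (R3), for each $k$ there are at most $(n+1)^V$ pairs $(Q^-,Q^+)$. Since $V\log(1+x)\le V\log V+x$, we have $V\log(n+1)\le Cu$.

Suppose that (\ref{good}) holds and that $\ell(\Pi,Q)\le R_k^2$. In a visited row, $|q_{ij}^\beta-\pi_{ij}^\beta|\le R_k2^{-w_i/2}$. So $q_{ij}$ lies in the range of the grid points with $w=w_i$, and $(q^+_{ij})^\beta-(q^-_{ij})^\beta\le R_kK^{-2}2^{-w_i/2}$. It follows that
$$
\ell(Q^-,Q^+)\le2R_k^2/K^2,\qquad\ell(\Pi,Q^\pm)\le4R_k^2.
$$
If $\nu_e\le\mu_e$, the term of $e$ in (\ref{Lam}) is at least $(\mu_e-\nu_e)^2/(2\mu_e)$. Each $f_e$ is increasing, so only such edges contribute positively to $Z(Q)-Z(Q^+)$ and to $Z(Q^-)-Z(Q)$. The Cauchy--Schwarz inequality and (\ref{lip}) therefore give
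\begin{equation}\label{round}
\max\{Z(Q)-Z(Q^+),\ Z(Q^-)-Z(Q)\}\le\sqrt{2\Lambda}\,\sqrt{8\,\ell(Q^-,Q^+)}\le CR_k\sqrt u .
\end{equation}

\textit{Step 4: the union bound.} For a fixed matrix $Q$ with $q_{ij}\in I_{ij}$, the variable $Z(Q)$ is the sum over $t$ of the martingale differences obtained by centering $f_e(q_e)$, $e=(X_t,X_{t+1})$, given $X_t$. By (\ref{cum}) and $\log y\le y-1$, their conditional log-moment generating function given $X_t=i$ is at most $4\lambda^2\sum_j(q_{ij}^\beta-\pi_{ij}^\beta)^2$. Hence
$$
E\exp\{\lambda Z(Q)-4\lambda^2\ell(\Pi,Q)\}\le1,\qquad|\lambda|\le1 .
$$
Fix $\lambda\in(0,1]$. With probability at least $1-\frac13e^{-x}$, for all $k$ and all pairs from the $k$-th grids,
$$
\pm Z(Q^\pm)\le4\lambda\,\ell(\Pi,Q^\pm)+\lambda^{-1}\{V\log(n+1)+x+k+3\}.
$$
Work on the intersection of this event with (\ref{good}). Given $Q\in\mathcal Q$, take the least $k$ with $\ell(\Pi,Q)\le R_k^2$. Then $R_k^2\le4\ell(\Pi,Q)+u$ and $k\le2R_k\sqrt u$. With (\ref{round}) we obtain
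$$
|Z(Q)|\le16\lambda R_k^2+C\lambda^{-1}(u+R_k\sqrt u)\le17\lambda R_k^2+C\lambda^{-3}u .
$$
Take $\lambda=\varepsilon/68$.
\eop

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

We first compare $\delta(a,p)$ with $\rho(a,p)=(a^\beta-p^\beta)^2$. For $\alpha>0$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{up}
\delta(a,p)\le(p-a)(p^\alpha-a^\alpha)/\alpha\le\rho(a,p)/\alpha .
\end{equation}
For $\alpha\le1$ we have
\begin{equation}\label{low}
\delta(a,p)\ge\rho(a,p)/2,\qquad\rho\big(a,(a+p)/2\big)\ge\rho(a,p)/16 .
\end{equation}
The first inequality follows by writing $s^{\alpha-1}=s^{\beta-1}s^{\beta-1}$ and using $|s-a|s^{\beta-1}\ge|s^\beta-a^\beta|$. The second follows from concavity of $s^\beta$ when $p\ge a$. When $p<a$, it follows from
$$
a^\beta-\{(a+p)/2\}^\beta\ge\beta a^{\beta-1}(a-p)/2\ge(a^\beta-p^\beta)/4.
$$
For $\alpha>1$, the ratio $\delta/\rho$ extends to a positive continuous function of $a/(a+p)\in[0,1]$, so it has a positive minimum.

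Put $u=\Delta+x$ and $H(P)=D(\hPi,P)-D(\hPi,\Pi)$. We show that, with probability at least $1-e^{-x}$, all $P\in\mathcal F$ satisfy
\begin{align}
\ell(\Pi,P)&\le C_\alpha H(P)+C_\alpha u,\label{I}\\
H(P)&\le C\max(1,\alpha^{-1})\{\ell(\Pi,P)+u\}\qquad\mbox{if }\alpha>0,\label{II}
\end{align}
where the two constants in (\ref{I}) may differ and are absolute for $\alpha\le1$. For $\alpha>1$, both inequalities follow from (\ref{basic}), the comparisons above and Lemma \ref{L3} with $\mathcal Q=\mathcal F$.

Let $\alpha\le1$. For $P\in\mathcal F$, let $\mathcal B$ be the set of edges with $p_e<\pi_e/2$. Put $\bar P=(P+\Pi)/2$ and $P'=\max(P,\Pi/2)$, entry by entry. Let $P''$ equal $\Pi/2$ on $\mathcal B$ and $\Pi$ elsewhere. Each of these matrices is obtained by applying a fixed non-decreasing function to each entry of $P$, which cannot increase the pseudo-dimension. Apply Lemma \ref{L3} to the three resulting families, with $\varepsilon=1/4$ and with $x+\log3$ in place of $x$.

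The function $p\mapsto\delta(a,p)$ is convex, since its derivative $p^\alpha-ap^{\alpha-1}$ is non-decreasing. So we can use the averaging argument familiar from the theory of the MLE (van de Geer, 2000). By (\ref{basic}) and (\ref{low}),
$$
\tfrac12H(P)\ge H(\bar P)=D(\Pi,\bar P)-Z(\bar P)\ge\tfrac14\ell(\Pi,\bar P)-Cu\ge\tfrac1{64}\ell(\Pi,P)-Cu .
$$
This proves (\ref{I}).

Now let $0<\alpha\le1$. The difference $f_e(p'_e)-f_e(p_e)$ vanishes outside $\mathcal B$ and lies in $[0,\pi_e^\alpha/\alpha]$ on $\mathcal B$. Hence
$$
-Z(P)\le|Z(P')|+\frac1\alpha\sum_{e\in\mathcal B}\nu_e\pi_e^\alpha .
$$
Also $f_e(\pi_e/2)=-\pi_e^\alpha(1-2^{-\alpha})/\alpha$, where $(1-2^{-\alpha})/\alpha\ge1/2$. Since $(1-2^{-\beta})^{-2}\le12$,
$$
\sum_{e\in\mathcal B}\nu_e\pi_e^\alpha\le\sum_{e\in\mathcal B}\mu_e\pi_e^\alpha+2|Z(P'')|\le12\,\ell(\Pi,P'')+2|Z(P'')| .
$$
Both $\ell(\Pi,P')$ and $\ell(\Pi,P'')$ are at most $\ell(\Pi,P)$. So Lemma \ref{L3}, (\ref{basic}) and (\ref{up}) give (\ref{II}).

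If $\Pi\in\mathcal F$, then $H(P(\hth))\le0$, and (\ref{I}) gives Theorem \ref{T1}.

For Theorem \ref{T2}, note that each summand in (\ref{obj}) lies in $[-1/\alpha,1]$, and that altering $m$ observations changes at most $2m$ summands. An MDPDE for the altered sequence therefore satisfies
$$
H(P(\hth))\le\inf_{\theta}H(P(\theta))+4m(1+1/\alpha).
$$
Combining this with (\ref{I}) and (\ref{II}) completes the proof.
\eop

\subsection{Proof of Theorem \ref{T4}}

In this proof, $b$ and the constants implied by $\asymp$ are positive and depend only on $\alpha$.

\textit{Part (i).} Put $M=\lfloor\log_{512}(K/d)\rfloor$ and $n_k=16^k$. Since $K\ge Cd$, we may assume that $M$ exceeds any given absolute constant.

A block with parameter $(\theta_1,\theta_2)\in[-\frac18,\frac18]^2$ consists of $M$ stages. Stage $k$ makes $n_k$ tosses of a coin whose probability of heads is $\frac12+z_k$, where
$$
z_k=\theta_1-\theta_2y_k,\qquad y_k=\sum_{l<k}s_l4^{-l}.
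$$
Here $S_l$ is the number of heads minus the number of tails in stage $l$, and $s_l$ is $1$ if $S_l\ge0$ and $-1$ otherwise. Note that $|y_k|\le1/3$ and $|z_k|\le1/6$.

A state of the block records $k$, the signs $s_1,\ldots,s_{k-1}$, and the numbers of heads and tails so far in stage $k$. After the last toss, a deterministic step leads to the next stage. Stage $k$ needs at most $2^{k-1}n_k^2$ states.

Place $d/2$ blocks in series, each with its own pair of parameters. Add a waiting state, from which the chain enters the first block with probability $1/T$ and otherwise stays put. The last block returns to the waiting state. This uses at most $512^Md\le K$ states, and we lengthen the return by deterministic steps to have exactly $K$. The model is affine, irreducible and aperiodic, with fixed support and $c\le2K$. It is identifiable and satisfies (A3), because $y_1=0$ and $y_2=\pm1/4$.

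Let the true parameter be $0$. A pass through the blocks has a fixed length, so the stationary probability of the waiting state tends to one as $T\to\infty$. With probability tending to $e^{-1}$, the path consists of waiting and exactly one complete pass. Conditionally on this event, the tosses are independent and fair.

Below, sums run over all $L=Md/2$ stages of the pass. The variables $\xi_k=|S_k|/\sqrt{n_k}$ are independent, with $E\xi_k^2=1$ and $E\xi_k^4\le3$. H\"older's inequality gives $E\xi_k\ge1/\sqrt3$. By Chebyshev's inequality, with conditional probability at least $0.9$,
\begin{equation}\label{xi}
\sum\xi_k\ge L/2,\qquad\sum\xi_k^2\le2L .
\end{equation}
By (\ref{basic}),
$$
H(P(\theta))=\sum\{n_k\,g_1(z_k)-S_k\,g_2(z_k)\},\qquad\ell(\Pi,P(\theta))\asymp\sum n_kz_k^2,
$$
where $g_1(z)=\delta(\frac12,\frac12+z)+\delta(\frac12,\frac12-z)$ and $g_2(z)=\frac12\int_{1/2-z}^{1/2+z}s^{\alpha-1}ds$. For $0<|z|\le1/6$ we have $g_1(z)\asymp z^2$ and $g_2(z)/z\asymp1$.

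In each block consider the parameter $\gamma(y_{M+1},1)$, where $0<\gamma\le1/8$. It gives $z_k=\gamma\sum_{l=k}^Ms_l4^{-l}$, so that
$$
2\gamma/3\le s_kz_k\sqrt{n_k}\le4\gamma/3 .
$$
On the event (\ref{xi}), the value of $H$ at this parameter is at most $(C_\alpha\gamma^2-b\gamma)L$. Choosing $\gamma$ small shows that $H(P(\hth))\le-bL$, with a new $b$. Since $g_1\ge0$, the Cauchy--Schwarz inequality gives
$$
bL\le-H(P(\hth))\le C_\alpha\Big(\sum\xi_k^2\Big)^{1/2}\ell(\Pi,P(\hth))^{1/2}.
$$
By (\ref{xi}), the loss is at least a constant times $L\asymp d\log(K/d)$. As $0.9e^{-1}>1/4$, part (i) follows.

\textit{Part (ii).} Arrange the states on a cycle and fix the initial state. For $A\subset S$, let $P_A$ move one step forward from $i$ with probability $\frac12+\epsilon I(i\in A)$, and otherwise stay at $i$. Take $\epsilon^2=\gamma K\log(K/d)/T$, with $\gamma$ a small absolute constant. The family $\{P_A:|A|=d\}$ has pseudo-dimension at most $d$.

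There are at least $(K/d)^d$ sets of size $d$. For each $A$, at most $2^d(2eK/d)^{d/2}$ of them satisfy $|A\triangle A'|<d$. Greedy selection therefore gives at least $\{K/(8ed)\}^{d/2}$ sets whose pairwise symmetric differences have size at least $d$.

The Kullback--Leibler divergence of the path law under $P_A$ from that under $P_\emptyset$ is at most $4\epsilon^2\sum_{i\in A}E_AN_i$. This is bounded as $T\to\infty$. So the convergence $N_i/T\to1/K$ in probability, which holds under $P_\emptyset$, also holds under each $P_A$. For large $T$ the divergence is then at most $8\gamma d\log(K/d)$. By Fano's inequality, every rule for identifying $A$ among the selected sets errs with probability at least $1/2$ for some $A$.

With probability tending to one, all selected pairs satisfy $\ell(P_A,P_{A'})\ge b\,d\log(K/d)$. On this event, the rule that picks the $P_A$ nearest to $\widetilde P$ in $\ell$ can err only if $\ell(\Pi,\widetilde P)\ge\frac14b\,d\log(K/d)$. This proves (ii).
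\eop

\subsection{Proof of Corollary \ref{C1}}

Here $b$ and $b'$ are positive constants that may depend on the model and on $\alpha$, but not on $T$. The rank condition near $\theta_0$, and compactness and injectivity elsewhere, give $\|P(\theta)-\Pi\|\ge b\|\theta-\theta_0\|$ on $\Theta$. By (A1), only edges contribute to this norm. On each edge, $|p^\beta-\pi_e^\beta|\ge b|p-\pi_e|$ for all $p\in[0,1]$.

For a finite irreducible chain, $N_i\ge T\pi_{io}/2$ for all $i$ outside an event of probability at most $b'e^{-bT}$. In that case $\ell(\Pi,P(\theta))\ge bT\|\theta-\theta_0\|^2$ for all $\theta$. Since $\Theta$ is bounded, Theorem \ref{T1} with $\Delta\le c$ gives
$$
\Pr(T\|\hth-\theta_0\|^2>y)\le b'e^{-by}\qquad\mbox{for all }y\ge0.
$$
This proves (ii).

A Taylor expansion of $\delta$, and differentiability at $\theta_0$, give
$$
D\big(\hPi,P(\theta_0+h/\sqrt T)\big)=\tfrac12(\eta-Jh)^tB^{-1}(\eta-Jh)+o_P(1),
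$$
uniformly for bounded $h$. The quadratic has its minimum at $h^*=\Psi^{-1}J^tB^{-1}\eta$. Both $h^*$ and $\widehat h=\sqrt T(\hth-\theta_0)$ are $O_P(1)$. Comparing the objective at these two points gives $(\widehat h-h^*)^t\Psi(\widehat h-h^*)=o_P(1)$, which is (i). Part (iii) follows from (i), the normal limit of $\eta$ and the uniform integrability supplied by (ii).
\eop

\end{document}
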